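# Assigning Range Sensors to Targets: Near-Optimal Algorithms for the Log Determinant and the Planar Inverse Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assign disjoint teams of $n$ range sensors to $L$ targets so as to maximize the total observability. For pairs of sensors and nonnegative values, Zhou and Tokekar gave a $1/3$-approximation, which recent set packing algorithms improve to $2/3-\varepsilon$. We show that no constant factor need be lost for two of their observability measures. For the log determinant, with pairs of sensors in the plane, a deterministic polynomial-time algorithm comes within an additive $O(\sqrt{\log L})$ of the optimal total value. General determinant maximization gives an error of $O(L)$. Our error remains $o(L)$ for every fixed dimension $d\ge2$ and fixed team size $n\ge d$. For the inverse condition number, and for its lower bound under a common bound on the target speeds, we give a $(1-\varepsilon)$-approximation in the plane that takes polynomial time for fixed $n$ and $\varepsilon$. We also prove that both problems are NP-hard. Sensors and targets may be placed arbitrarily, but the guarantees do not extend to arbitrary value functions.

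## I. Introduction

A single range sensor cannot localize a target whose motion is unknown, so range sensors are assigned to targets in teams. Zhou and Tokekar [1] value a team by a measure of its observability matrix. They prove that the greedy assignment of non-overlapping pairs is a $1/3$-approximation, and note that the ratio is $1/(n+1)$ for teams of $n$ sensors. Their argument applies to any nonnegative value function.

At that level of generality the problem is a case of weighted $(n+1)$-set packing. For pairs, the ratio has been raised to $1/2-\varepsilon$ [2], $1/1.786$ [3], $1/1.6908$ [4] and, most recently, $2/3-\varepsilon$ [5]. For large teams it is $(4-o(1))/n$ [6]. No such general method can approach ratio one unless P = NP, because the problem contains maximum 3-dimensional matching [7].

We therefore work with the measures themselves. Four are considered in [1]. The trace and the rank can be optimized exactly, by bipartite matching and by matroid intersection. This paper treats the other two.

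We first study the log determinant. Its values can be negative, so the natural guarantee is additive. With $L$ targets and $2L$ sensors in the plane, the problem is an instance of determinant maximization under a partition matroid. The recent algorithms of Bansal and Xu [8] and Sun and Vondrák [9] then give additive error $O(L)$. We reduce this to $O(\sqrt{\log L})$. Equivalently, we approximate the product of the $L$ determinants within a factor $L^{o(1)}$ instead of $e^{O(L)}$.

We then study the inverse condition number and give an approximation scheme in the plane. Here good teams can occur at many length scales. They may also be almost collinear, in which case rounding positions to a grid destroys their values.

Geometry has been used for sensor assignment in the focus of attention problem of Isler et al. [10]. For sensors on a line, Gibson et al. [11] gave quasi-polynomial approximation schemes, and Goossens et al. [12] gave a polynomial one. Those results concern tracking angles or aspect ratios. Ours concern observability measures and place no restriction on the positions.

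Several of our tools come from other settings. The first algorithm describes a point by its position together with a supporting normal, as Dudley did [13]. It orders points along a space-filling curve, as in [14]. It rounds in stages, as in bin packing [15] and discrepancy theory [16], [17]. The second algorithm uses weight bands [18], shifted quadtrees [19], and approximation of directional widths [20].

## II. Overview of the Problem and Results

### A. Problem Formulation

There are $N$ sensors and $L\ge2$ targets in $\mathbb R^d$. We use the same symbol for a sensor or target and for its position. The integers $n\ge d\ge2$ are fixed, and $N\ge nL$.

A *team* $\tau=(t,X)$ consists of a target $t$ and a set $X$ of $n$ sensors. Let $O(\tau)$ be the $n\times d$ matrix with rows $t-s$, for $s\in X$. This is the part of the observability matrix that is known to the sensors [1]. A *packing* is a set of teams, no two of which share a sensor or a target. An *assignment* is a packing that contains every target.

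**Problem 1 (Non-overlapping Team Assignment).** Given a value function $\omega$ on teams, find an assignment that maximizes the sum of the values of its teams.

The case $n=d=2$ is the Non-overlapping Pair Assignment of [1]. We write $\omega(\mathrm{OPT})$ for the optimal value and $\omega(\mathrm{ALG})$ for the value found by an algorithm.

Our first value function is the *log determinant*,
$$\omega(\tau)=\log\det\big(O(\tau)^TO(\tau)\big),$$
with $\log0=-\infty$.

The second is a family of functions in the plane. Let $\sigma(\tau)=\sigma_{\max}(O(\tau))$ and $\rho(\tau)=\sigma_{\min}(O(\tau))/\sigma(\tau)$. For $\kappa\ge1$, call $\omega$ *$\kappa$-regular* if it is zero when $O(\tau)$ has rank below two, and otherwise equals $F(\sigma,\rho)$ for a function $F:(0,\infty)\times(0,1]\to(0,\infty)$ such that

- **(R1)** $\left|\log\frac{F(\sigma,\rho)}{F(\sigma',\rho')}\right|\le\kappa\left(\left|\log\frac{\sigma}{\sigma'}\right|+\left|\log\frac{\rho}{\rho'}\right|\right)$;
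- **(R2)** $\rho^{-1/\kappa}F(\sigma,\rho)$ is nondecreasing in $\rho$.

The inverse condition number $\rho$ is $4$-regular. So is its lower bound from [1], $\sigma\rho/\sqrt{\sigma^2+u^2}$, for any common speed bound $u\ge0$. Other $4$-regular functions are $\sigma_{\min}(O)$, $\det(O^TO)$ and $1/\operatorname{trace}((O^TO)^{-1})$.

Running times count operations on real numbers, including rounding and evaluations of $F$ and of elementary functions. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $n$, $d$ and $\kappa$.

### B. Contributions

1. For the log determinant, we achieve additive error $O(\sqrt{\log L})$ when $n=d=2$, and $o(L)$ for all fixed $n\ge d\ge2$ (Theorem 1).
2. If all log determinants are nonnegative, as the analysis in [1] requires, the ratio of the same algorithm tends to one. For pairs in the plane it is $1-O(\sqrt{\log L}/L)$ (Corollary 1).
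3. For every $\kappa$-regular value function in the plane, we give a $(1-\varepsilon)$-approximation that takes polynomial time for fixed $n$, $\kappa$ and $\varepsilon$ (Theorem 2).
4. For pairs in the plane, both the log determinant and the inverse condition number are NP-hard to optimize (Theorem 3).

## III. Bounding the Change in Observability

Both algorithms replace members of a team by similar ones. In this section we bound the value lost by doing so. The proofs are in the appendix.

### A. The Log Determinant

Assume that $L>n$ and $\omega(\mathrm{OPT})>-\infty$. Consider the following linear program, with one variable for each team of finite value:
$$\max\ \frac12\sum_\tau\omega(\tau)x_\tau\quad\text{subject to}\quad\sum_{\tau\ni t}x_\tau=1\ \ \forall t,\qquad\sum_{\tau\ni s}x_\tau\le1\ \ \forall s,\qquad x\ge0.\tag{1}$$
Its matrix has entries $0$ and $1$, so it can be solved in strongly polynomial time [21]. Fix a basic optimal solution $x$ and an optimal dual solution $y$. Then $y_s\ge0$ for every sensor, and
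$$\sum_ty_t+\sum_sy_s\ge\tfrac12\omega(\mathrm{OPT}).$$

Call a team *active* if $x_\tau>0$, and a sensor *priced* if $y_s>0$. The *load* of $s$ is $\sum_{\tau\ni s}x_\tau$. At most $nL$ sensors have load one and $x$ is basic, so at most $(n+1)L$ teams are active.

Define the *normalized value* of a team by
$$V(t,X)=\exp\Big(\tfrac12\omega(t,X)-y_t-\sum_{s\in X}y_s\Big).$$
Dual feasibility gives $V\le1$ for all teams. By complementary slackness, active teams have $V=1$ and priced sensors have load one. Every assignment $\mathcal A$ that uses all priced sensors satisfies
$$\omega(\mathcal A)\ge\omega(\mathrm{OPT})+2\sum_{\tau\in\mathcal A}\log V(\tau).\tag{2}$$

The first lemma says that the dual prices bring every instance into a bounded region.

**Lemma 1.** *One can compute $z_s\in[-1,1]^{d+1}$ and $q_s\in[0,1]$ for each sensor, and $g_t\in\mathbb R^{d+1}$ with $\|g_t\|\le C$ for each target, such that every team satisfies*
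$$V(t,X)^2=\sum_{Y\subseteq X,\ |Y|=d}\det\big(g_t,(z_s)_{s\in Y}\big)^2\prod_{s\in X\setminus Y}q_s^2.\tag{3}$$

A *slot* is a pair consisting of an active team and one of its sensors. The next lemma places the slots on a line so that nearby slots have nearly interchangeable sensors. Put
$$\gamma=\begin{cases}2/d&\text{if }n=d,\\ 1/(d+2)&\text{if }n>d.\end{cases}\tag{4}$$

**Lemma 2.** *One can compute a partition of the sensors into $O(1)$ cells, and a position $h(a)\in[0,H]$ for each slot $a$, where $H=O(1)$, with the following properties.*

1. *The sensors of a cell are all priced or all unpriced. The slots of different cells lie in disjoint intervals.*
2. *Let a team $\tau'$ arise from an active team $\tau$ by replacing each sensor with one from the same cell. Then $V(\tau')\ge1/2$.*
3. *If, in addition, the slots $a_1,\dots,a_n$ of $\tau$ receive the sensors of slots $b_1,\dots,b_n$, then*
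$$V(\tau')\ge1-C\sum_{i=1}^n\Big(|h(a_i)-h(b_i)|^\gamma+\frac1L\Big).$$

A bounded number of targets will be left over after rounding. We cannot assign them arbitrarily, since one degenerate team makes the total value $-\infty$.

**Lemma 3.** *For every $B$ there is $c_0=c_0(B,n,d)>0$ with the following property. Let $T'$ and $S'$ be sets of at most $B$ targets and $B$ sensors. Suppose that the constraints of (1), restricted to $T'$ and $S'$, have a solution that uses only teams with $V\ge1/2$ and gives load one to every priced sensor of $S'$. Then some assignment of $S'$ to $T'$ uses every priced sensor of $S'$ and only teams with $V\ge c_0$.*

### B. Regular Value Functions

Now let $d=2$. The *width* of a finite set $P$ in the direction of a unit vector $f$ is
$$w_f(P)=\max_{p,p'\in P}\langle p-p',f\rangle.$$
If no team is much better than $\tau$, then $\tau$ tolerates displacements that are small relative to the local width in every direction.

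**Lemma 4.** *Let $\omega$ be $\kappa$-regular. Let $\tau$ be a team of positive value with target $p_0$ and sensors $p_1,\dots,p_n$, and suppose that every team has value at most $K\omega(\tau)$. Let $P_0\ni p_0$ be a set of targets and $P_i\ni p_i$, $i\ge1$, sets of sensors, all of diameter at most $\eta\,\sigma(\tau)$. Let $\tau'$ be a team with members $p_i'\in P_i$ such that*
$$|\langle p_i'-p_i,f\rangle|\le\eta\,w_f(P_i)\quad\text{for all }i\text{ and }f.$$
*Then $\omega(\tau')\ge(1-CK^\kappa\eta)\,\omega(\tau)$.*

We need classes of such interchangeable points at all scales at once. The error in the next lemma does not depend on the depth of the tree.

**Lemma 5.** *Let each node $v$ of a rooted tree carry a finite planar set $P_v$, which is partitioned by the sets of its children unless $v$ is a leaf. For $0<\delta<1$, one can partition each $P_v$ in polynomial time into at most $(2/\delta+2)^3$ classes such that*

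1. *every class of a node is contained in a class of its parent;*
2. *if $p,p'$ lie in one class of $v$, then $|\langle p-p',f\rangle|\le36\,\delta\,w_f(P_v)$ for every $f$.*

## IV. Assignment Algorithms

### A. An Additive Approximation Algorithm for the Log Determinant

Algorithm 1 rounds the solution of (1) while keeping the demand for sensors close to their supply along the line of Lemma 2. Its steps are specified in the proof below.

> **Algorithm 1: Rounding Along a Line**
> 1. If $L\le n$, try all assignments. Otherwise solve (1) and compute the cells and positions of Lemma 2.
> 2. Round in stages until $O(1)$ variables are fractional.
> 3. Set aside $O(1)$ targets and sensors, and assign them by exhaustive search.
> 4. Fill the remaining teams by matching slots from left to right.

**Theorem 1.** *Fix $n\ge d\ge2$, let $\omega$ be the log determinant, and let $\gamma$ be as in (4). Algorithm 1 is deterministic, runs in polynomial time, and satisfies*
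$$\omega(\mathrm{ALG})\ge\omega(\mathrm{OPT})-O\big(L^{1-\gamma}(\log L)^{\gamma/2}\big).$$
*In particular, for pairs of sensors in the plane, $\omega(\mathrm{ALG})\ge\omega(\mathrm{OPT})-O(\sqrt{\log L})$.*

*Proof.* We may assume that $L>n$ and that $\omega(\mathrm{OPT})$ is finite.

*Step 2.* We form groups of variables, each group summing to one. The group of a target consists of the variables $x_\tau$ of its active teams. The group of a sensor $s$ has one variable for each slot $(\tau,s)$, with initial value $x_\tau$. It also has an *idle* variable, initially one minus the load of $s$.

A team variable carries a charge $+1$ at the position of each of its $n$ slots. A slot variable carries a charge $-1$ at the position of its slot. Idle variables carry no charge. Each charge is weighted by the current value of its variable, and $E(h)$ denotes the weighted sum of the charges at positions at most $h$. Initially $E\equiv0$, and $O(L)$ variables are fractional.

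Let $k$ be the number of cells. Suppose that $m\ge8(k+1)$ variables are fractional, and freeze all others. List the at most $nm$ charges of the fractional variables from left to right. Cut the list into blocks of $8n$ consecutive charges, the last block possibly shorter.

We require that the sum of every group, the weighted charge of every block, and the weighted charge of every cell stay unchanged. A group with a fractional variable has at least two of them. Hence the number of equations is at most
$$\frac m2+\Big(\frac m8+1\Big)+k\le\frac{3m}4.$$

These equations define a polytope in $[0,1]^m$ that contains the current point. Moving to any other point of it changes $E$ by a function $\Delta E$ with $|\Delta E|\le8n$, because a prefix of the list splits at most one block.

The quantity $\int_0^HE\,\Delta E$ is an affine function of the new point and vanishes at the current one. We can therefore move, in polynomial time, to a vertex at which it is nonpositive. This increases $\int_0^HE^2$ by at most $64n^2H$ and leaves at most $3m/4$ variables fractional.

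After $O(\log L)$ stages, fewer than $8(k+1)$ variables are fractional. By the Cauchy–Schwarz inequality,
$$\int_0^H|E|=O(\sqrt{\log L}).\tag{5}$$

*Step 3.* A target whose group is integral has selected an active team. Call the slots of that team *requests*. A sensor that has a slot variable equal to one makes an *offer* at that slot.

Let $T'$ consist of the targets with fractional groups and, for each cell, the owners of $n$ of its requests (of all its requests, if there are fewer). Then $|T'|=O(1)$. Withdraw the requests of the targets in $T'$.

For a cell $c$, let $R_c$ be the number of remaining requests in $c$. Let $f_c$ be the weighted charge in $c$ of the team variables of $T'$, so $f_c=O(1)$. The total weighted charge of $c$ is still zero. Therefore
$$R_c+f_c\le|c|,$$
with equality if $c$ is priced, since the idle variables of priced sensors stay at zero. Reserve any
$$r_c=\min\{|c|-R_c,\ \lceil f_c\rceil+n\}$$
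sensors of $c$, and let $S'$ be the set of all reserved sensors. Then $|S'|=O(1)$ and $r_c\ge f_c$, with equality for priced cells.

We also have $r_c\ge\min\{n,|c|\}$. This is immediate if $R_c=0$. If $R_c>0$, then $n$ requests were withdrawn from $c$, so $f_c\ge n$.

Now let each $t\in T'$ choose an active team at random according to its group. Replace the members of this team in each cell by equally many distinct reserved sensors of that cell, chosen uniformly. The last paragraph shows that there are enough of them. By Lemma 2, each resulting team has $V\ge1/2$. A reserved sensor of $c$ has expected load $f_c/r_c$, which is at most one and equals one if $c$ is priced.

Lemma 3 thus applies. Exhaustive search finds teams for $T'$ that use all priced sensors of $S'$ and contribute $-O(1)$ to (2).

*Step 4.* In each cell, the numbers of offers and requests differ by $O(1)$. Remove the offers of reserved sensors. Then remove $O(1)$ further offers or requests so that the two numbers agree in each cell.

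Match the $i$th remaining request from the left to the $i$th remaining offer. Matched slots belong to the same cell, since the cells occupy disjoint intervals. The number of matched pairs that straddle a point $h$ is the absolute difference between the numbers of requests and offers to its left. This is at most $|E(h)|+O(1)$. By (5),
$$\sum_{(a,b)\text{ matched}}|h(a)-h(b)|=O(\sqrt{\log L}).\tag{6}$$

Serve each matched request with the sensor that made the offer. Serve each removed request with any unused, unreserved sensor of its cell. This is possible because $|c|-r_c\ge R_c$. Equality holds for priced cells, so every priced sensor is used.

All teams formed in this step have $V\ge1/2$. Only $O(1)$ of them contain a removed request. For the others we use $-\log V\le2(1-V)$ and part 3 of Lemma 2. There are at most $nL$ matched pairs and $\gamma\le1$, so concavity and (6) give
$$-\sum_{\tau\in\mathrm{ALG}}\log V(\tau)\le O(1)+C\sum_{(a,b)}|h(a)-h(b)|^\gamma=O\big(L^{1-\gamma}(\log L)^{\gamma/2}\big).$$
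The theorem follows from (2). ∎

**Corollary 1.** *In the setting of Theorem 1, suppose that every team has nonnegative value. Then*
$$\omega(\mathrm{ALG})\ge\Big(1-O\big((\sqrt{\log L}/L)^\gamma\big)\Big)\,\omega(\mathrm{OPT}),$$
*and Problem 1 has a polynomial-time approximation scheme.*

*Proof.* Take a target $t$ and any $M$ sensors, where $M$ is a large constant. Among the vectors $t-s$, choose $d$ whose determinant has the largest absolute value $\beta$. In this basis, all $M$ vectors have coordinates in $[-1,1]$, by Cramer's rule.

If $M$ is large enough, then $n$ of these vectors lie in a cube so small that their team has $\det(O^TO)\le\beta^2/2$. Here we use $d\ge2$. That determinant is at least one, so $\beta^2\ge2$. Hence any team containing the chosen basis has value at least $\log2$.

Serving the targets one at a time gives $\omega(\mathrm{OPT})\ge(L-M)\log2$, and the ratio follows from Theorem 1. It exceeds $1-\varepsilon$ unless $L$ is bounded in terms of $\varepsilon$. In that case we try all of the at most $N^{nL}$ assignments. ∎

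### B. A $(1-\varepsilon)$-Approximation Algorithm for Regular Value Functions

Let $d=2$, let $\omega$ be $\kappa$-regular, and let $m\ge3$ be an odd integer. Let $\Phi$ be the ratio of the largest to the smallest nonzero distance between input points. For rational positions, $\log\Phi$ is polynomial in the input length. We first handle one band of values.

**Lemma 6.** *Suppose that every team has value at most $\theta$. Let $\mathcal P$ be a best packing among those whose teams all have value above $2^{-m}\theta$. In time $(N+L)^{2^{O(m)}}(1+\log\Phi)$, one can find a packing of value at least $(1-3/m)\,\omega(\mathcal P)$ whose teams all have value above $2^{-m-1}\theta$.*

*Proof.* Translate the points into $[0,W)^2$, where $W$ is twice their diameter. For $j=0,\dots,m-1$, consider the quadtree with root $[-jW/m,\,2W-jW/m)^2$. Keep its nonempty squares down to the first level whose side is below the smallest nonzero distance.

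We claim that a team of diameter $r>0$ lies in a square of side at most $2mr$ in all but two of these trees. Let $\ell$ be the smallest number of the form $2^iW$, $i\in\mathbb Z$, that exceeds $mr$. If $\ell\ge2W$, the root suffices.

Otherwise, the vertical grid lines for side $\ell$ lie at multiples of $\ell/m>r$. Since $m$ is odd, each such line belongs to only one value of $j$. So vertical lines split the team in at most one tree, and likewise horizontal lines. This proves the claim.

Consequently, in one of the trees, the teams of $\mathcal P$ that have such a square have total value at least $(1-2/m)\,\omega(\mathcal P)$. Call these teams *good*. The algorithm tries all $m$ trees.

*Classes.* Let $\delta$ be a negative power of two, chosen below. Extend the tree by $\log_2(1/\delta)$ levels, and apply Lemma 5 to the sensors and to the targets separately. For a square $Q$ of the original tree, define the *$Q$-classes* to be the classes of its descendants $\log_2(1/\delta)$ levels below. There are $O(\delta^{-5})$ of them. If $Q'$ is a child of $Q$, each $Q'$-class is contained in a $Q$-class.

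A *pattern* at $Q$ specifies one $Q$-class of targets and a multiset of $n$ $Q$-classes of sensors. Its value is the least value of a team that fits it, which we find by enumeration. Discard the patterns that no team fits and those of value at most $2^{-m-1}\theta$.

Let $\tau$ be a good team with square $Q$. The diameter of $\tau$ is at most $2\sigma(\tau)$, so the descendants that define the $Q$-classes have diameter at most $6m\delta\,\sigma(\tau)$. Apply Lemma 4 with $K=2^m$ and $\eta=36m\delta$, taking $P_i$ to be the sensors or targets in the descendant that contains $p_i$. For a suitable $\delta=2^{-O(m)}$, the pattern of $\tau$ has value at least $(1-1/m)\,\omega(\tau)$. In particular, it is not discarded.

*Dynamic program.* A *plan* chooses a multiset of patterns at each square. It is *feasible* if, for every $Q$ and every $Q$-class, the patterns at $Q$ and below demand no more points from the class than it contains.

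A feasible plan yields a packing of at least the same value. Process the squares from the leaves upward, and fill each pattern with any unused points of its classes. Because the classes are nested, enough points remain. Conversely, the good teams define a feasible plan of value at least $(1-3/m)\,\omega(\mathcal P)$.

To find the best plan, we store, for each $Q$ and each vector of demands on the $Q$-classes, the best value of a feasible plan in the subtree of $Q$. The table of $Q$ is obtained by adding the demand vectors of its children and then adding patterns at $Q$ one at a time. Each table has at most $(N+L+1)^{O(\delta^{-5})}$ entries, and there are $O((N+L)(1+\log\Phi))$ tables. ∎

Lemma 6 needs an upper bound on the value of every team. We obtain one from the greedy assignment $G$ of [1], which repeatedly takes a best team disjoint from those already taken. Let $G(\theta)$ be the set of its teams of value above $\theta$.

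> **Algorithm 2: Assignment by Value Bands**
> 1. Compute $G$. Choose $r\in\{0,\dots,m-1\}$ to minimize $\Psi=\sum_{j\in\mathbb Z}\theta_j|G(\theta_j/2)|$, where $\theta_j=2^{r+jm}$.
> 2. Process the bands $(\theta_{j-1},\theta_j]$ that contain the value of some team, in decreasing order. For band $j$, apply Lemma 6 with $\theta=\theta_j$ to the sensors and targets that belong neither to $G(\theta_j)$ nor to a team chosen earlier. Add the resulting teams to the output.
> 3. Complete the output to an assignment arbitrarily.

**Theorem 2.** *Fix $n\ge2$ and $\kappa\ge1$, and let $\omega$ be a $\kappa$-regular value function in the plane. For $0<\varepsilon<1$ and a suitable $m=O(1/\varepsilon)$, Algorithm 2 satisfies*
$$\omega(\mathrm{ALG})\ge(1-\varepsilon)\,\omega(\mathrm{OPT}).$$
*It is deterministic, and its running time is $(N+L)^{2^{O(1/\varepsilon)}}(1+\log\Phi)$.*

*Proof.* Put $k=n+1$. By the greedy rule, every team of value above $\theta$ meets a team of $G(\theta)$. Therefore the hypothesis of Lemma 6 holds in every band. It also follows that a packing of teams of value above $\theta$ has at most $k|G(\theta)|$ members.

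The teams chosen before band $j$ have value above $\theta_j/2$. So at most $(k+k^2)|G(\theta_j/2)|$ points are unavailable in band $j$. Each of them destroys at most one optimal team with value in that band, at a cost of at most $\theta_j$. Summing Lemma 6 over the bands gives
$$\omega(\mathrm{ALG})\ge(1-3/m)\big(\omega(\mathrm{OPT})-(k+k^2)\Psi\big).$$

The sum of $\Psi$ over the $m$ choices of $r$ is
$$\sum_{\tau\in G}\ \sum_{i:\,2^i<2\omega(\tau)}2^i\le4\,\omega(G)\le4\,\omega(\mathrm{OPT}).$$
Hence $\Psi\le4\,\omega(\mathrm{OPT})/m$, and any odd $m\ge(3+4k+4k^2)/\varepsilon$ gives the stated ratio. At most $LN^n$ bands are processed, which gives the running time. ∎

**Remark 1.** The proof allows several kinds of targets, each with its own $\kappa$-regular function. We apply Lemma 5 to each kind separately, so that Lemma 4 only compares targets of one kind. The exponent of the running time is multiplied by the number of kinds. This covers individual speed bounds that lie within a constant factor of one another, after rounding them to powers of $1+\varepsilon$.

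## V. Hardness

Neither algorithm can be replaced by an exact polynomial-time one unless P = NP.

**Theorem 3.** *Let $n=d=2$, and let $\omega$ be the log determinant or the inverse condition number. There is a polynomial $p$ such that it is NP-hard to find an assignment of value at least $\omega(\mathrm{OPT})-1/p(L)$.*

The proof is in the appendix. For the inverse condition number we have $\omega(\mathrm{OPT})\le L$. Thus the running time in Theorem 2 cannot be made polynomial in $1/\varepsilon$, in the bit model, unless P = NP.

## VI. Conclusion

We showed that the constant-factor loss in non-overlapping team assignment can be avoided for the log determinant in any fixed dimension, and for the inverse condition number in the plane. The results are theoretical. The constant in Theorem 1 comes partly from a compactness argument, the exponent in Theorem 2 is large, and we have not run simulations.

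We do not know whether the error for planar pairs in Theorem 1 can be reduced to a constant. We also leave open whether Theorem 2 extends to three dimensions, or to individual speed bounds of arbitrarily different sizes.

## Appendix

### Proof for Lemma 1

Let $y_*=\min_sy_s$, and put
$$q_s=e^{y_*-y_s},\qquad\hat s=e^{-y_s}(1,s),\qquad\hat t=e^{-y_t-(n-d)y_*}(1,t).$$
By the Cauchy–Binet formula, (3) holds with $\hat t$ and $\hat s$ in place of $g_t$ and $z_s$.

We claim that $|\det(\hat t,(\hat s)_{s\in Y})|\le C$ for every target $t$ and every set $Y$ of $d$ sensors. If $n=d$, this is the inequality $V\le1$.

Suppose that $n>d$, and let $Z$ consist of $n$ sensors with the smallest prices. Their total load is at most $n<L$, so some active team avoids $Z$. Some $d$ of its sensors account for at least a $1/\binom nd$ fraction of its Cauchy–Binet sum. Replace one of its other sensors, $s_0$, by a sensor of $Z$ with price $y_*$. The old team has $V=1$ and the new one has $V\le1$. Hence
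$$y_{s_0}-y_*\le\tfrac12\log\tbinom nd.$$
Every $s\in Z$ has $y_s\le y_{s_0}$, so $q_s^2\ge1/\binom nd$. Complete $Y$ to a team for $t$ with sensors of $Z$. The inequality $V\le1$ for this team proves the claim.

The vectors $\hat s$ span a space of dimension $d$ or $d+1$. Choose among them a basis of maximum volume. Let $z_s$ be the coordinate vector of $\hat s$ in this basis, padded with a zero if necessary. By Cramer's rule, $z_s\in[-1,1]^{d+1}$.

In these coordinates, $\det(\hat t,\cdot)$ is an alternating $d$-linear form whose coefficients are bounded by the claim. Every such form on $\mathbb R^{d+1}$ equals $\det(g_t,\cdot)$, where the entries of $g_t$ are those coefficients up to sign. ∎

### Proof for Lemma 2

By (3), $V$ is the Euclidean norm of a vector of polynomials in bounded variables. It is therefore $C$-Lipschitz in the vectors $(z_s,q_s)$. Divide $[-1,1]^{d+2}$ into cubes of a sufficiently small constant side. Group the sensors by the cube that contains $(z_s,q_s)$, and by whether they are priced. These cells satisfy part 2.

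Next we give each slot $a$ one of $O(1)$ *types* and a label $\lambda_a$ in a cube of side $O(1)$ in $\mathbb R^D$. We do this so that, whenever $a_i$ and $b_i$ have the same type for each $i$,
$$V(\tau')\ge1-C\sum_i\|\lambda_{a_i}-\lambda_{b_i}\|^{\gamma D}.\tag{7}$$

If $n>d$, use a single type, let $D=d+2$, and label a slot by the vector $(z_s,q_s)$ of its sensor. Then $\gamma D=1$, and (7) is the Lipschitz bound.

Now let $n=d$ and $D=d$, so that $\gamma D=2$. Write $z_a$ for the vector of the sensor in slot $a$. For an active team, choose the sign of $\pm\det(g_t,\cdot)$ so that this form equals one on the team. Fixing all arguments except that of slot $a$ gives a linear function $\langle\varphi_a,\cdot\rangle$ with $0<\|\varphi_a\|\le C$. For every sensor $s$,
$$\langle\varphi_a,z_s\rangle\le1=\langle\varphi_a,z_a\rangle.$$
This follows from $V\le1$, except when $s$ occupies another slot of the team, in which case the left side is zero.

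Put $\nu_a=\varphi_a/\|\varphi_a\|$ and $\xi_a=z_a+\nu_a$. For any two slots,
$$\|\xi_a-\xi_b\|^2=\|z_a-z_b\|^2+\|\nu_a-\nu_b\|^2+2\langle\nu_a,z_a-z_b\rangle+2\langle\nu_b,z_b-z_a\rangle,$$
and all four terms are nonnegative. Expand the determinant of $\tau'$ multilinearly around $\tau$. The terms with two or more differences are bounded by $C\sum_i\|z_{a_i}-z_{b_i}\|^2$. Hence
$$V(\tau')\ge1-\sum_i\langle\varphi_{a_i},z_{a_i}-z_{b_i}\rangle-C\sum_i\|z_{a_i}-z_{b_i}\|^2\ge1-C'\sum_i\|\xi_{a_i}-\xi_{b_i}\|^2.\tag{8}$$

Let the type of $a$ be the index $j$ and the sign of a coordinate of $\nu_a$ of largest absolute value. Let $\lambda_a\in[-2,2]^d$ be $\xi_a$ with coordinate $j$ deleted.

Suppose that $a$ and $b$ have the same type. Exchanging them if necessary, assume that $\nu_{a,j}(\xi_{b,j}-\xi_{a,j})\ge0$. We have
$$\langle\nu_a,\xi_b-\xi_a\rangle=\langle\nu_a,z_b-z_a\rangle+\langle\nu_a,\nu_b\rangle-1\le0.$$
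Since $|\nu_{a,j}|\ge1/\sqrt{d+1}$, this gives $|\xi_{b,j}-\xi_{a,j}|\le\sqrt{d+1}\,\|\lambda_a-\lambda_b\|$. Thus $\|\xi_a-\xi_b\|\le C\|\lambda_a-\lambda_b\|$, and (7) follows from (8).

Finally, divide the label cube into $2^{lD}$ equal subcubes, where $L\le2^l<2L$, and list them in Hilbert order. In this order consecutive subcubes are adjacent, and every dyadic cube occupies an interval. Give the labels in the $i$th subcube the position $i2^{-lD}\in[0,1]$. Two labels with positions $h,h'$ then lie in equal or adjacent dyadic cubes of side $O(|h-h'|^{1/D}+1/L)$.

Use a separate unit interval for each pair of a cell and a type. Separate these intervals by gaps of length one, and keep the intervals of each cell consecutive. This gives part 1. Part 3 follows from (7) if the types of $a_i$ and $b_i$ agree for all $i$. Otherwise some $|h(a_i)-h(b_i)|$ is at least one, and part 3 is trivial. ∎

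### Proof for Lemma 3

Fix $|T'|$, $|S'|$, the set of priced sensors, and the support $\mathcal F$ of the fractional solution. There are finitely many choices. Regard the $g_t$, $z_s$ and $q_s$ as variables, and define $V$ by (3). The bounds of Lemma 1 and the conditions $V\ge1/2$ on $\mathcal F$ define a compact set.

Consider any point of this set. A team $(t,X)$ has $V>0$ exactly when $X$ is the disjoint union of

- $d$ sensors whose vectors $z_s$ are independent modulo $g_t$, and
- $n-d$ sensors with $q_s>0$.

Such sets exist, because $\mathcal F$ contains a team for $t$. They are therefore the bases of a matroid $\mathcal M_t$, the union of a linear matroid and a uniform matroid [22].

Consider two matroids on $T'\times S'$: the direct sum of the $\mathcal M_t$, and the partition matroid that allows each sensor once. The marginals of the fractional solution lie in both independence polytopes. By Edmonds' theorem, the intersection of two such polytopes is the convex hull of the common independent sets [22].

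The marginals give total $n$ to each target and total one to each priced sensor. These are the largest possible totals, so every common independent set in the convex combination attains them too. Any one of these sets is an assignment that uses all priced sensors and has $V>0$ on all its teams.

Take the maximum of $\min_\tau V(\tau)$ over the assignments that use all priced sensors. This function is continuous and positive on the compact set, so it has a positive minimum. ∎

### Proof for Lemma 4

We may assume that $K^\kappa\eta$ is below a small constant, since otherwise the claim is trivial. Write $\sigma=\sigma(\tau)$, $\rho=\rho(\tau)$ and $\Delta(a,b,c)=\det(b-a,c-a)$. By the Cauchy–Binet formula,
$$A(\tau):=\sigma^2\rho=\Big(\sum_{1\le i<j\le n}\Delta(p_0,p_i,p_j)^2\Big)^{1/2}.$$

We first show that, for $1\le i<j\le n$,
$$|\Delta(a,b,c)|\le CK^\kappa A(\tau)\quad\text{for all }(a,b,c)\in P_0\times P_i\times P_j.\tag{9}$$
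Assume that $\Delta(a,b,c)\ne0$. Let $p_l$ be a sensor of $\tau$ farthest from $p_0$, so that $\sigma/\sqrt n\le\|p_l-p_0\|\le\sigma$. Extend $a,b,c$ to a team $\tau''$ with sensors of $\tau$, making sure that it contains $p_l$ if $n\ge3$. If $n=2$, one of $b,c$ already lies in $P_l$.

In both cases, every row of $O(\tau'')$ has length at most $2\sigma$, and some row has length at least $\sigma/(2\sqrt n)$. Hence $\sigma(\tau'')$ is within a factor $2\sqrt n$ of $\sigma$. If $\rho(\tau'')>\rho$, then (R1) and (R2) give
$$K\omega(\tau)\ge\omega(\tau'')\ge(2\sqrt n)^{-\kappa}\big(\rho(\tau'')/\rho\big)^{1/\kappa}\omega(\tau).$$
So $\rho(\tau'')\le CK^\kappa\rho$ in every case. Now (9) follows from $|\Delta(a,b,c)|\le A(\tau'')$.

An affine function bounded by $M$ in absolute value on $P_i$ changes by at most $2\eta M$ from $p_i$ to $p_i'$, by the assumption on widths. The function $\Delta$ is affine in each argument. Changing the three arguments in turn and using (9), we get
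$$|\Delta(p_0',p_i',p_j')-\Delta(p_0,p_i,p_j)|\le CK^\kappa\eta\,A(\tau).$$
Therefore $A(\tau')/A(\tau)=1+O(K^\kappa\eta)$.

Every row of $O$ moves by at most $2\eta\sigma$, so $\sigma(\tau')/\sigma=1+O(\eta)$. It follows that $\rho(\tau')/\rho=1+O(K^\kappa\eta)$, and (R1) completes the proof. ∎

### Proof for Lemma 5

We use one planar fact. If $e,f$ are unit vectors and $\|z\|\le\sqrt2\,\delta\operatorname{diam}P$, then
$$|\langle z,f\rangle|\le|\langle z,e\rangle|+2\delta\big(w_e(P)+w_f(P)\big).\tag{10}$$
To see this, assume that $\operatorname{diam}P>0$ and let $g$ be the unit direction of a diameter. Choose the signs of $e$ and $f$ so that both have nonnegative inner product with $g^\perp$. Then
$$\|e-g^\perp\|\le\sqrt2\,|\langle e,g\rangle|\le\sqrt2\,w_e(P)/\operatorname{diam}P,$$
and likewise for $f$. Now (10) follows from $|\langle z,f-e\rangle|\le\|z\|\,\|f-e\|$.

*Directions.* We choose unit vectors $e_v$ from the root downward. The root takes a direction of minimum width. A child $v$ of $v'$ inherits $e_{v'}$ if the width of $P_v$ in that direction is at most twice its minimum width. Otherwise $v$ is a *reset* node and takes a direction of minimum width. Put $b_v=w_{e_v}(P_v)$. Then
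$$b_v\le2w_f(P_v)\ \text{ for all }f,\qquad b_v\le b_{v'},\qquad b_v\le b_{v'}/2\ \text{ if }v\text{ is a reset node}.$$

*Boxes.* Let $[x]$ be the largest power of two not exceeding $x$. At $v$, divide the plane into axis-parallel squares of side $[\delta\operatorname{diam}P_v]$. Also divide it into strips of width $[\delta b_v]$ with normal $e_v$. Both grids are anchored at the origin. Squares are single points if the diameter is zero, and strips are lines if $b_v=0$.

A *box* is the intersection of a square and a strip. At most $(2/\delta+2)^3$ boxes meet $P_v$. The squares of $v$ always refine those of its parent. Its boxes refine those of its parent unless $v$ is a reset node.

*Classes.* From the leaves upward, we give each $p\in P_v$ a proxy $\pi_v(p)\in P_v$. Two points are in the same class of $v$ when their proxies lie in the same box of $v$.

At a leaf, $\pi_v(p)=p$. A node that is not a reset node passes its proxies to its parent unchanged. A reset node chooses one proxy from each class and passes it up for all points of that class. In both cases, part 1 holds.

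We prove by induction that
$$p\text{ and }\pi_v(p)\text{ lie in the same square of }v,\qquad|\langle\pi_v(p)-p,e_v\rangle|\le7\delta b_v.\tag{11}$$
Only the step from a reset node $v$ to its parent $v'$ needs an argument. The new proxy lies in the same box of $v$ as the old one. It is thus in the same square of $v$ as $p$, and $z=\pi_{v'}(p)-p$ satisfies $|\langle z,e_v\rangle|\le8\delta b_v$. Applying (10) to $P_v$ gives
$$|\langle z,e_{v'}\rangle|\le8\delta b_v+2\delta(b_v+b_{v'})\le7\delta b_{v'}.$$
This proves (11).

Finally, let $p,p'$ lie in one class of $v$. By (11), they share a square and $|\langle p-p',e_v\rangle|\le15\delta b_v$. By (10),
$$|\langle p-p',f\rangle|\le17\delta b_v+2\delta w_f(P_v)\le36\,\delta\,w_f(P_v).\qquad∎$$

### Proof for Theorem 3

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [23]. After a shift, the input consists of three lists of $L$ integers, each of absolute value at most $M=\operatorname{poly}(L)$. The task is to split them into triples $(a,b,c)$, with one entry from each list, such that $a+b+c=0$. In both reductions, one list gives the targets and the other two give the $2L$ sensors. Call a team *mixed* if its sensors come from different lists.

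*Inverse condition number.* Let $\eta=1/(100M)$. Place sensors at $(1+\eta a,0)$ and $(0,1-\eta c)$, and targets at $(-\eta b/2,\eta b/2)$. A mixed team has $\sigma_{\max}\le2$ and
$$(\sigma_{\max}-\sigma_{\min})^2=\|O\|_F^2-2|\det O|=\eta^2(a+b+c)^2.$$
Its value is one if $a+b+c=0$, and at most $1-\eta/2$ otherwise. A team that is not mixed has $\sigma_{\min}\le0.02$ and $\sigma_{\max}\ge0.9$.

Hence an assignment has value $L$ if it encodes a solution, and at most $L-\eta/2$ otherwise.

*Log determinant.* Let $\eta=1/(C_1LM^3)$ for a large constant $C_1$, and write $(x,y,z)=\eta(a,b,c)$. Associate $(1,x,x)$ with a target, and $(y,1,y)$ and $(z,z,1)$ with sensors. Place the vector $(v_0,v_1,v_2)$ at the point $(v_1,v_2)/(v_0+v_1+v_2)$.

Let $J(\tau)$ be the determinant of the three vectors of a team. Then $|\det O(\tau)|$ equals $|J(\tau)|$ divided by the product of their coordinate sums. Every assignment uses all the points, so its value is $2\sum_\tau\log|J(\tau)|$ plus a fixed number.

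For a mixed team, $J=1-xy-yz-zx+2xyz$, and therefore
$$\log|J|=\tfrac12(x^2+y^2+z^2)-\tfrac12(x+y+z)^2+O(\eta^3M^3).$$
If all teams are mixed, the first terms add up to a fixed $A_0\ge0$. For large $C_1$, the error terms add up to at most $\eta^2/8$ in absolute value. So $\sum\log|J|$ is at least $A_0-\eta^2/8$ if the assignment encodes a solution, and at most $A_0-3\eta^2/8$ if it does not.

A team that is not mixed has $|J|=O(\eta M)$, and every team has $|J|\le1+O(\eta M)$. For large $C_1$, an assignment containing such a team therefore has $\sum\log|J|\le-1$.

Both gaps are inverse polynomial in $L$. A sufficiently small inverse-polynomial perturbation makes all positions distinct and preserves half of each gap. ∎
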